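# Robustness Implies Generalization via a Spectral Bound That Is Nearly Tight for Every Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much generalization follows from robustness, for every distribution on every separable metric space, up to a factor $O(\log^* n)$. Here $\log^*$ is the iterated logarithm. The answer is spectral: place a weighted graph on the training samples and replace the number of cells in the classical bound by the trace of the inverse Laplacian. The best graph solves a convex program. Equivalently, we characterize the expected Wasserstein distance between a distribution and its empirical measure. Earlier general characterizations lose a power of $\log n$, and covering numbers cannot avoid that loss. We also prove that our factor cannot be replaced by a constant. The main technical ingredient is a dimension bound for harmonic functions on arbitrary finite networks, with no doubling or Poincaré assumption.

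## 1. Introduction

A learning algorithm is robust if its loss changes little when a training sample is perturbed. Xu and Mannor (2012) showed that this property, which comes from robust optimization, implies generalization. Their framework covers support vector machines, lasso, principal component analysis and neural networks. We use a version that allows perturbations of all sizes.

**Definition 1.** Let $\rho$ be a pseudometric on the sample space $\mathcal Z$. An algorithm $\mathcal A$ is *$(\rho,\Lambda(\cdot),\epsilon(\cdot))$-robust* if for every training set $S$, every $s\in S$ and every $z\in\mathcal Z$,
$$|\ell(\mathcal A_S,s)-\ell(\mathcal A_S,z)|\le \epsilon(S)+\Lambda(S)\rho(s,z).$$

The original definition corresponds to a partition into $K$ cells, with $\rho=0$ inside cells and $\rho=1$ between them. It bounds the generalization gap by order $\epsilon(S)+\sqrt{K/n}$. Kawaguchi, Deng, Luh and Huang (2022) replaced $K$ by the number of occupied cells, up to a logarithm. This leaves a basic question: *which quantity should stand in the place of $K$?*

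The question is a classical one in probability. The largest gap that Definition 1 permits is governed by the Wasserstein distance between the distribution and the sample, studied since Dudley (1969). Its order is known on the line (Bobkov and Ledoux, 2019) and in special geometries. In general spaces, the available estimates use coverings or quantization errors (Weed and Bach, 2019). The sharpest general result known to us determines the expectation up to a polylogarithmic factor (Boedihardjo, 2025).

Counting cells cannot remove this loss. The unit square and the boundary of a 4-ary tree have the same covering numbers and ball masses up to constants. The rate is $\sqrt{\log n/n}$ for the square (Ajtai, Komlós and Tusnády, 1984) and $\log n/\sqrt n$ for the tree. The difference comes from cancellation between scales.

For the square and other smooth surfaces, the spectrum of the Laplacian explains this cancellation (Caracciolo et al., 2014; Ambrosio, Stra and Trevisan, 2019). Exact planar asymptotics are now available (Armegioiu et al., 2026). A general metric space has no distinguished Laplacian. We show that optimizing over all of them gives the answer. Our contributions are as follows.

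1. We give a bound that is computable from the training samples and nearly tight for **each** distribution (Theorem 1).
2. We characterize the expected empirical Wasserstein distance, and the Rademacher complexity of Lipschitz functions on any $n$ points, within $O(\log^*n)$ (Theorems 2 and 3). All constants are absolute.
3. We prove that the spectral formula must lose an unbounded factor, even for Euclidean data (Theorem 4).

## 2. Preliminaries

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$ and assume $n\ge2$. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants. The number $\log^*n$ counts how often $\log_2$ must be applied to $n$ to reach a value at most $1$. Thus $\log^*n\le5$ for $n\le2^{65536}$. For matrices, $\|\cdot\|$ is the operator norm and $L^+$ is the pseudoinverse.

### 2.2 Problem Setting and Background

Let $(\mathcal Z,\rho)$ be separable and let $\mu$ be a Borel distribution with finite first moment. Let $S=(z_i)_{i=1}^n$ be an iid sample with empirical measure $\mu_S$. With suprema over 1-Lipschitz functions, put
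$$\Delta(S)=\sup_f(\mu f-\mu_Sf)=W_1(\mu,\mu_S),\qquad 
\mathfrak R(S)=\mathbb E_\sigma\sup_f\frac1n\sum_i\sigma_i\big(f(z_i)-\mu_Sf\big),$$
where the $\sigma_i$ are independent uniform signs.

**Proposition 1.** Every robust algorithm satisfies
$$\mathbb E_z[\ell(\mathcal A_S,z)]-\frac1n\sum_i\ell(\mathcal A_S,z_i)\le\epsilon(S)+\Lambda(S)\Delta(S).$$

Indeed, $f(z)=\min_i\{\ell(\mathcal A_S,z_i)+\Lambda(S)\rho(z,z_i)\}$ is $\Lambda(S)$-Lipschitz. It is at most the loss on $S$, and at least the loss minus $\epsilon(S)$ everywhere.

The term $\Delta(S)$ cannot be reduced, because an algorithm may output a hypothesis whose loss maximizes $\mu f-\mu_Sf$. Our task is therefore to identify $\Delta(S)$.

## 3. Main Theorems

All proofs are in the appendices.

### 3.1 Algorithmic Robustness

A *network* is a family of weights $w_{ij}=w_{ji}\ge0$ whose support is a connected graph on $[n]$. Its Laplacian is given by $u^\top L_wu=\sum_{i<j}w_{ij}(u_i-u_j)^2$. Define
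$$\rho_w^2=\frac1n\sum_{i<j}w_{ij}\rho(z_i,z_j)^2,\qquad K_w=\operatorname{tr}L_w^+,\qquad 
\mathcal K(S)=\inf_w\ \rho_w\sqrt{\frac{K_w}{n}}.$$
The number $K_w$ is the Kemeny constant: the mean time that the random walk with jump rates $w$ needs to hit a uniformly chosen sample.

**Theorem 1.** Let $n\ge16$, $\rho\le B$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $(\rho,\Lambda(\cdot),\epsilon(\cdot))$-robust algorithm satisfies
$$\mathbb E_z[\ell(\mathcal A_S,z)]\le\frac1n\sum_i\ell(\mathcal A_S,z_i)+\epsilon(S)+4\Lambda(S)\left(\mathcal K(S)+B\sqrt{\frac{\ln(2/\delta)}n}\right).$$
On the same event,
$$\Delta(S)\ge\frac{c\,\mathcal K(S)}{\log^*n}-B\sqrt{\frac{\ln(2/\delta)}n}.$$

Up to the confidence term, no argument that uses only robustness can improve this bound by more than $O(\log^*n)$, on any distribution.

Every network gives a valid upper bound, even one chosen after seeing the data. Rescaling $w$ shows that
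$$2n\,\mathcal K(S)=\inf_w\Big\{\sum_{i<j}w_{ij}\rho(z_i,z_j)^2+\operatorname{tr}L_w^+\Big\}.$$
This is a weighted form of the semidefinite program for minimizing total effective resistance (Ghosh, Boyd and Saberi, 2008).

### 3.2 A Spectral Formula for Empirical Measures

For a distribution $\mu$, define the nonrandom quantity
$$\mathcal K_n(\mu)=\inf_{S'\in\mathcal Z^n}\big\{W_1(\mu,\mu_{S'})+\mathcal K(S')\big\}.$$

**Theorem 2.** For every $\mu$ and $n$,
$$\frac{c}{\log^*n}\,\mathcal K_n(\mu)\ \le\ \mathbb E\,W_1(\mu,\mu_S)\ \le\ 2\,\mathcal K_n(\mu).$$

Both theorems follow from a statement about finite point sets.

**Theorem 3.** For any $n$ points $S$ of any pseudometric space,
$$\mathfrak R(S)\le\mathcal K(S)\le C\,(\log^*n)\,\mathfrak R(S).$$
With Gaussian variables in place of the signs, the factor is $C\sqrt{\log^*n}$.

Such a slowly growing factor may look like an artifact of the proof, but it cannot be removed entirely.

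**Theorem 4.** For every $A>0$ there is a distribution $\mu$ on a finite subset of a Euclidean space such that, for all large $n$,
$$\min\{\mathcal K_n(\mu),\ \mathbb E\,\mathcal K(S)\}\ge A\,\mathbb E\,\Delta(S)\ge\frac A3\,\mathbb E\,\mathfrak R(S).$$

### 3.3 Discussion: Proof Ideas and Challenges

The inequality $\mathfrak R\le\mathcal K$ is the familiar $H^{-1}$ estimate, which transports the random signs by an electrical flow. The difficulty is the converse. Electrical flow is linear in the noise, whereas optimal transport adapts to each realization. We must show that this adaptivity gains almost nothing. We build a network from the *average optimal flow* and apply the following result, which involves no metric.

**Theorem 5.** Let $w$ be a network and let $g\in\mathbb R^n$ be standard Gaussian, with coordinate mean $\bar g$. There are deterministic numbers $s_{ij}\ge0$ and a random vector $f=f(g)$ such that $|f_i-f_j|\le s_{ij}$ on every edge, and
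$$\mathbb E\sum_i(g_i-\bar g)f_i\ \ge\ c\Big(\frac{K_w}{\log^*n}\sum_{i<j}w_{ij}s_{ij}^2\Big)^{1/2}>0.$$

The choice $f=L_w^+g$ has the right size in mean square, but its increments are unbounded. Instead we sum nested bumps with random signs, and skip a bump when the slope inherited from its ancestors is too large. This stopping device goes back to the planar lower bound (Ajtai et al., 1984; Talagrand, 2021).

In the plane the inherited slope has two coordinates. In a general network it could have one coordinate per ancestor. We prove that $O(\log^*n)$ coordinates suffice, in three steps.

1. We localize the spectrum into bumps, in the spirit of higher-order Cheeger inequalities (Lee, Oveis Gharan and Trevisan, 2014).
2. Near a bump, any nearly harmonic vector function has a fixed share of its energy in a single local direction.
3. Consequently, Gram determinants of ancestors decay along the tree of bumps. The ancestors with ages between $D$ and $2^{D^{1/3}}$ then lie close to a space of bounded dimension.

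The use of Gram determinants comes from Colding and Minicozzi (1997) and Kleiner (2010). Related dimension bounds are due to Cheeger (1999) and Hino (2013). Those works assume geometric regularity. We replace it by a ground-state estimate resembling the cutoff Sobolev inequality of Barlow and Bass (2004).

## 4. Examples

### 4.1 Robust Algorithms

**Example 1 (Partitions).** Let $\rho$ be the pseudometric of a partition, and let $\mathcal T_S$ be the set of occupied cells. Put weight $1/n$ between samples in different cells, and let the weights inside cells tend to infinity. Then $\rho_w^2\le1/2$ and $K_w\to|\mathcal T_S|-1$. Hence $\mathcal K(S)\le\sqrt{|\mathcal T_S|/(2n)}$.

For nonnegative losses take $\Lambda(S)=\sup_z\ell(\mathcal A_S,z)$. Up to constants, Theorem 1 recovers the first theorem of Kawaguchi et al. (2022) without its factor $\ln K$. This special case also follows from Cohen, Kontorovich and Wolfer (2020).

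**Example 2 (Moduli of continuity).** If the loss has a concave modulus of continuity $\omega$ for a metric $d$, take $\rho=\omega\circ d$. This covers Hölder losses and Lipschitz models such as lasso and networks with bounded weights.

### 4.2 Theoretical Comparisons

Let $x_1,\dots,x_n$ be Euclidean vectors with sum zero and $|x_i-x_j|\le\rho(z_i,z_j)$. Let $X$ have these rows. Since $X=(L_w^+)^{1/2}L_w^{1/2}X$, Cauchy–Schwarz gives
$$\operatorname{tr}(X^\top X)^{1/2}\le n\,\mathcal K(S).\tag{1}$$
Thus networks certify upper bounds on $\mathcal K$, and embeddings certify lower bounds.

**Example 3 (Between the square and the tree).** Let $T$ be large, $N=2^T$ and $n=N^2$. Let $S=\{1/N,\dots,1\}\times\{0,1\}^T$, with the sum of the usual distance and the distance $2^{-k}$ between words that first differ at digit $k$. Its balls have the same sizes as in a square grid, up to constants. Nevertheless,
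$$\mathcal K(S)\asymp(\log n)^{3/4}/\sqrt n.$$

For the upper bound, add $N^2$ times the path Laplacian to $T^{-1}\sum_k4^k(I-E_k)$, where $E_k$ averages over digits $k,\dots,T$. Then $\rho_w\le C$. The eigenvalues are comparable to $p^2+q^2/T$ for $0\le p,q<N$, so $K_w\le CT^{3/2}$.

For the lower bound, take each $k\in[\log_2T,T]$ and divide $[0,1]$ into $\lfloor2^k/\sqrt T\rfloor$ equal intervals. Multiply the tent of height $2^{-k}$ on each interval by each $\{0,\pm1\}$-valued Haar function of digit $k$. The products are centered and orthogonal, and they form the coordinates of a $C$-Lipschitz map. For each $k$ their norms sum to at least $c\sqrt n\,T^{-1/4}$. Now apply (1).

## 5. Conclusion

Up to an iterated logarithm, the generalization guaranteed by robustness is determined by the best random walk on the data. The formula accounts for cancellation between scales, which covering numbers miss.

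Two limitations remain. We show that the worst loss of the formula is unbounded and $O(\log^*n)$, but we do not determine its exact growth. Also, our lower bounds concern robustness alone, so other information about an algorithm may give better guarantees.

## A. Proof of Theorem 5

Write $L=L_w$ and $\tau=K_w$. Replace each edge by an interval of length $1/w_{ij}$, and call the resulting metric graph $\mathcal G$. For $u\in H^1(\mathcal G)$ let $\mathcal E(u)=\int u'^2$. For piecewise linear $u$, let $Lu$ be the atomic measure with $\int u'v'=\int v\,d(Lu)$ for all $v$. Functions on $[n]$ are extended linearly along edges. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to sums over vertices.

Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ be the eigenvalues of $L$, and put $t_0=1/\lambda_2\le\tau$. For $t\in\{t_0,t_0/2,t_0/4,\dots\}$ let $G_t=(L+t^{-1}I)^{-1}$. This symmetric matrix has nonnegative entries and row sums $t$. Put $R_t(x)=\|G_t(x,\cdot)\|_2$.

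### A.1 Localizing the spectrum

**Lemma 1.** There is a finite family of *seeds* $a$. Each has a time $t_a$, a height $r_a\in2^{\mathbb Z}$, a set $A_a\subset[n]$ and a piecewise linear function $\psi_a:\mathcal G\to[0,1]$. With $\gamma_a=t_a/r_a^2$, they satisfy:

- (a) $\psi_a=1$ on $A_a$, $\ |A_a|\asymp t_a\gamma_a$, and $\mathcal E(\psi_a)\le C\gamma_a$. At most $C|A_a|$ vertices have $\psi_a>0$.
- (b) $R_{t_a}(y)\asymp r_a$ for all $y\in A_a$.
- (c) There are $O(\log n)$ distinct heights. Seeds of equal height have disjoint sets $\{\psi_a>0\}$.
- (d) $\sum_at_a\ge c\tau$.

*Proof.* Give the triple $(t,x,y)$ weight $G_t(x,y)^2/t$. The sum over $y$ is $s_t(x):=R_t(x)^2/t$. The total weight is
$$W=\sum_t\sum_l\frac t{(1+t\lambda_l)^2}\asymp\tau.$$
Let $\varepsilon=1/32$. We discard three kinds of triples.

First, discard those with $t<ct_0/n$. The weight at time $t$ is at most $nt$, so for small $c$ we lose at most $W/16$.

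Second, discard those with $G_t(x,y)<\varepsilon\max\{s_t(x),s_t(y)\}$. By the row sums, we lose at most $2\varepsilon W$.

Third, discard those with $G_t(x,y)>2\varepsilon^{-1}\sqrt{s_t(x)s_t(y)}$. The resolvent identity gives $G_{\varepsilon t}\le G_t$ entrywise, and then
$$G_t(x,y)\le G_{\varepsilon t}(x,y)+\frac{R_t(x)R_t(y)}{\varepsilon t}.$$
These triples therefore have $G_t\le2G_{\varepsilon t}$, and their weight is at most $4\varepsilon W$.

In all we lose at most $W/4$. The remaining triples satisfy $G_t(x,y)\asymp s_t(x)\asymp s_t(y)$. Call $a=(t,x)$ a *candidate* if it retains at least half of its weight $s_a=s_t(x)$. The candidates satisfy $\sum s_a\ge W/2$.

For a candidate, let $A_a^0$ be the set of remaining $y$, and choose $r_a\in2^{\mathbb Z}$ with $r_a\le R_t(x)<2r_a$. Then $s_a\asymp1/\gamma_a$ and $|A_a^0|\asymp t_a\gamma_a$.

Let $\psi_a^{\rm in}$ rise linearly from $0$ to $1$ as $G_t(x,\cdot)$ goes from $\varepsilon s_a/2$ to $\varepsilon s_a$, and be constant beyond these values. Define $\psi_a^{\rm out}$ likewise between $\varepsilon s_a/4$ and $\varepsilon s_a/2$. Testing the equation of $G_t(x,\cdot)$ against its truncation shows that $\mathcal E(\min\{G_t(x,\cdot),h\})\le h$. Both functions thus have energy at most $C\gamma_a$. The set $O_a$ of vertices with $\psi_a^{\rm out}>0$ has size at most $Ct_a\gamma_a$.

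Fix a height $r$ and scan its candidates in order of increasing time. Accept $a$ if at least half of $A_a^0$ lies outside the sets $O_b$ of previously accepted $b$. Let $A_a$ be that part, and put
$$\psi_a=\min\{\psi_a^{\rm in},\ 1-\max_b\psi_b^{\rm out}\},$$
where the maximum is over those $b$, and is zero if there are none. The sets $\{\psi_a>0\}$ are disjoint, so $\sum\mathcal E(\psi_a)\le C\sum\gamma_a$ over accepted candidates.

For every candidate $a$, at least half of $A_a^0$ is covered by sets $O_b$ with $b$ accepted and $t_b\le t_a$. By the row sums, a vertex lies in $A_a^0$ for at most $Ct^2/r^2$ candidates of time $t$ and height $r$. Therefore
$$\sum_as_a\le\sum_b\sum_{y\in O_b}\ \sum_{a:\,t_a\ge t_b,\ y\in A_a^0}\frac{2s_a}{|A_a^0|}\le C\sum_b|O_b|\sum_{t\ge t_b}\frac{r^2}t\le C\sum_bt_b.$$
Summing over $r$ gives (d). By Markov's inequality, requiring $\mathcal E(\psi_a)\le C\gamma_a$ for each seed loses at most half of $\sum t_a$. Finally, $t/\sqrt n\le R_t(x)\le t$ bounds the number of heights. ∎

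### A.2 Tiles and bumps

Fix a large absolute constant $\kappa$, a power of two. The constants in A.2 and A.3 do not depend on $\kappa$. By pigeonhole, restrict to seeds with heights $r^{(k)}=r^{(0)}\kappa^{-k}$, $k\ge0$, whose times have sum $\tau'\ge c\tau/\log\kappa$. Call $k=k_a$ the *level* of $a$.

We process the levels in increasing order and keep some seeds. A kept seed receives a piecewise linear bump $\phi_a$ and functions $\theta_{a,0},\theta_{a,1},\dots$. They vanish outside $\{\psi_a>0\}$ and satisfy
$$\mathcal E(\theta_{a,i})\le C\gamma_a,\qquad |L\phi_a|(\mathcal G)\le Ct_a/r_a.\tag{2}$$
Let $\upsilon_{a,j}$ be independent uniform variables in $[1/4,3/4]$. Suppose all levels below $k$ have been processed.

**Step 1: tiles.** Consider the functions
$$\kappa^{j/2}\theta_{b,i}-\upsilon_{b,j}\qquad(b\text{ kept},\quad 1\le j\le k-k_b,\quad 0\le i\le2^j).$$
Their integer parts partition $\mathcal G$ into the *tiles of level $k$*. These partitions are nested, and we continue to define them after the last seed. On a tile of level $k_b+j$, each $\theta_{b,i}$ with $i\le2^j$ oscillates by at most $\kappa^{-j/2}$.

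With the same range of indices, define
$$\chi_k=\min\Big\{1,\ \min_{b,j,i}\kappa^{(k-k_b)/4}\operatorname{dist}(\kappa^{j/2}\theta_{b,i}-\upsilon_{b,j},\mathbb Z)\Big\},\qquad 
V_k=\frac1{r^{(k)}}\sum_{b:\,k_b<k}|L\phi_b|.$$

**Step 2: ground states.** For a seed $a$ of level $k$, put
$$\mathcal Q(v)=\mathcal E(v)+t_a^{-1}\|v\|_2^2+\int v^2\,dV_k.$$
Let $\lambda$ be the minimum of $\mathcal Q(v)/\sum_{A_a}v^2$ over functions vanishing outside $\{\psi_a>0,\chi_k>0\}$, with $\lambda=\infty$ if that set misses $A_a$. *Keep* $a$ if $\lambda\le C_1/t_a$, where $C_1$ is fixed in Lemma 2.

For a kept seed, choose a minimizer $\eta=\eta_a$ that is positive on one component $\Omega_a$ of that set and zero elsewhere. It is piecewise linear. By connectedness, $\Omega_a$ lies in a single tile $Q_a$ of level $k$. Normalize by $\sum_{A_a}\eta^2=|A_a|$. For all $v$ vanishing outside $\Omega_a$,
$$\mathcal Q(\eta,v)=\lambda\sum_{A_a}\eta v.\tag{3}$$
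In particular $\mathcal E(\eta)\le C\gamma_a$ and $\|\eta\|_2^2\le C|A_a|$.

The Green function of $\mathcal Q$ on $\Omega_a$ lies between $0$ and $G_{t_a}$, by the comparison principle. Lemma 1(b) therefore gives $\eta\le C\lambda r_a|A_a|^{1/2}\le C_2$ on $A_a$. Testing (3) with $(\eta-C_2)_+$ extends this bound to all of $\mathcal G$.

**Step 3: bumps and ancestors.** Put $\delta=1/(2C_2)$ and $\phi_a=r_a(\eta-\delta)_+$. Since $\sum_{A_a}\eta\ge2\delta|A_a|$,
$$\mathcal E(\phi_a)\le Ct_a,\qquad\|\phi_a\|_2\le Ct_a,\qquad\big\langle\phi_a,\,|A_a|^{-1/2}1_{A_a}\big\rangle\ge ct_a.\tag{4}$$
The measure $L\phi_a$ has total mass zero, and its positive part is at most $r_a\lambda\eta1_{A_a}$. This gives the second bound in (2).

Let $B_a$ be the union of the tiles of level $k+1$ that meet $\{\eta>\delta\}$. Step 4 sets $\theta_{a,0}=\eta$, so $\eta\ge\delta/2$ on $B_a$ for large $\kappa$. Thus $B_a\subset\Omega_a\subset Q_a$.

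Call $b$ an *ancestor* of $a$ if $k_b<k_a$ and $Q_a\subset B_b$. Because tiles are nested, this defines a forest, and incomparable seeds have disjoint sets $B_a$. Write $a(1),a(2),\dots$ for the ancestors of $a$, starting with its parent.

**Step 4: the functions $\theta_{a,i}$.** The Green function restricted to $A_a\times A_a$ has Hilbert–Schmidt norm at most $Cr_a|A_a|^{1/2}\le Ct_a$. Its $l$-th eigenvalue is thus at most $Ct_a/\sqrt l$. Hence, for an absolute $m_0$, there are at most $m_0$ linear conditions on $v$ under which $\lambda\sum_{A_a}v^2\le\mathcal Q(v)/100$.

Call $u$ *admissible* if $\eta u$ satisfies these conditions. Equation (3) with $v=\eta u^2$ gives
$$\mathcal Q(\eta u)=\int\eta^2u'^2+\lambda\sum_{A_a}\eta^2u^2.$$
So admissible functions satisfy
$$\lambda\sum_{A_a}\eta^2u^2\le\frac1{99}\int\eta^2u'^2,\qquad\mathcal Q(\eta u)\le2\int\eta^2u'^2.\tag{5}$$
In particular $\int\eta^2u'v'$ is an inner product on admissible functions on $\Omega_a$.

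By Gram–Schmidt, choose orthogonal $u_1,u_2,\dots$ so that $u_1,\dots,u_i$ span the admissible part of $\operatorname{span}(\phi_{a(1)},\dots,\phi_{a(i)})$ on $\Omega_a$. Take $u_i=0$ when the dimension does not increase, and $\int\eta^2u_i'^2=\gamma_a$ otherwise. Set $\theta_{a,0}=\eta$ and $\theta_{a,i}=\eta u_i$. By (5), the first bound in (2) holds. This completes level $k$.

**Lemma 2.** The shifts can be chosen so that the kept seeds have total time at least $\tau'/2$.

*Proof.* Use $\min\{\psi_a,\chi_k\}$ as a test function in Step 2. For a constant $C_1$ depending only on Lemma 1, the seed is kept provided that

- $\chi_k=1$ on at least half of $A_a$, and
- $\int_{\{\psi_a>0\}}\chi_k'^2+V_k(\{\psi_a>0\})\le\gamma_a$.

A seed $b$ of level $k-J$ contributes at most $2^{J+2}$ terms to $\chi_k$. Outside $\{\psi_b>0\}$ these terms are at least $1$. At a fixed vertex, each is below $1$ with probability at most $4\kappa^{-J/4}$, since $\theta_{b,i}$ is independent of $\upsilon_{b,j}$. By Lemma 1(c), $\mathbb P(\chi_k(y)<1)\le C\kappa^{-1/4}$. The first condition therefore fails with probability at most $C\kappa^{-1/4}$.

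By Lemma 1(c) and (2), the seeds failing the second condition have total time at most
$$\sum_k(r^{(k)})^2\big(\mathcal E(\chi_k)+V_k(\mathcal G)\big)\le C\sum_bt_b\sum_{J\ge1}\big(2^J\kappa^{-J/2}+\kappa^{-J}\big)\le C\kappa^{-1/2}\tau'.$$
For large $\kappa$, the expected loss is at most $\tau'/2$. ∎

Fix such shifts. From now on, "seed" means kept seed.

### A.3 A local dimension bound

Let $D\ge2$ and $j_0=\lceil\log_2D\rceil$. The *pieces* of a seed $a$ are the maximal tiles $P$ of levels $k_a+j$, $j\ge j_0$, with $\inf_P\eta_a\ge\kappa^{-j/4}$. Each is assigned the first level at which it qualifies. The pieces partition $\Omega_a$.

Put $\omega_P=\sup_P\eta_a^2$. The oscillation bound on tiles, together with maximality when $j>j_0$, gives
$$\omega_P\le4\inf_P\eta_a^2,\qquad\omega_P\le C2^{j_0-j}.\tag{6}$$

Let $F=(F_1,\dots,F_m)$ consist of $m$ of the functions $\phi_{a(1)},\dots,\phi_{a(D)}$. Define
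$$\Sigma(E)=\int_EF'F'^\top,\qquad\sigma=\sum_l|LF_l|.$$
Call $a$ *regular* for $F$ if
$$\lambda_{\min}\Big(\int\eta_a^2F'F'^\top\Big)>r_a\int\eta_a^2\,d\sigma.$$

**Lemma 3.** Suppose $a$ is regular for $F$, and let $U=MF$ for any $m\times m$ matrix $M$. Put
$$Z=\int\eta_a^2|U'|^2,\qquad Y=\sum_{\text{pieces }P}\Big\|\int_P\eta_a^2U'U'^\top\Big\|.$$
Then $Z\le C_3Y$, where $C_3$ does not depend on $m$ or $D$.

*Proof.* Write $\eta=\eta_a$. Let $\Pi$ be the orthogonal projection onto $\{v\in\mathbb R^m:v\cdot U\text{ is admissible}\}$. This space has codimension at most $m_0$. With $\tilde U=\Pi U$ and $\tilde Z=\int\eta^2|\tilde U'|^2$, we have $Z-m_0Y\le\tilde Z\le Z$.

Testing (3) with $\eta|\tilde U|^2$ and using (5) gives
$$X:=\int|\tilde U|^2\eta'^2+\int\eta^2|\tilde U|^2dV_{k_a}\le\frac Z{99}+2\int|\eta'|\,|\eta\tilde U\cdot\tilde U'|.$$
On $\Omega_a$ we can write $\tilde U=\sum_{i\le D}c_iu_i$, with $c_i\in\mathbb R^m$ and $\sum|c_i|^2\le Z/\gamma_a$. On a piece $P$ of level $k_a+j$, the oscillation of $\eta\tilde U$ is therefore at most
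$$\sqrt{DZ/\gamma_a}\;\kappa^{-j/2}\le2\kappa^{-1/4}\sqrt{Z/\gamma_a}\,\inf_P\eta.$$
Let $v_P$ be the direction of $\eta\tilde U$ at one point of $P$, or zero if it vanishes there. On $P$,
$$|\eta\tilde U\cdot\tilde U'|\le\eta|\tilde U||v_P\cdot U'|+2\kappa^{-1/4}\sqrt{Z/\gamma_a}\;\eta|U'|.$$
Cauchy–Schwarz and $\mathcal E(\eta)\le C\gamma_a$ now give $X\le Z/99+2\sqrt{XY}+C\kappa^{-1/4}Z$. For large $\kappa$, this implies
$$X\le Z/25+4Y.\tag{7}$$

Next, the identity $\int\tilde U'\cdot(\eta^2\tilde U)'=\int\eta^2\tilde U\cdot d(L\tilde U)$ yields
$$\tilde Z\le2\sqrt{ZX}+\|M\|\int\eta^2|\tilde U|\,d\sigma.$$
Since $\sigma\le r_aV_{k_a}$, the last term is at most $\big(X\|M\|^2r_a\int\eta^2d\sigma\big)^{1/2}$. By regularity this is at most $\sqrt{XZ}$. Using (7),
$$\tilde Z\le3\sqrt{ZX}\le\tfrac13Z+\tfrac{27}4X\le\tfrac23Z+27Y.$$
Thus $Z\le3(m_0+27)Y$. ∎

### A.4 Decay of Gram determinants

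Fix an absolute integer $m\ge16C_3+1$. For a positive semidefinite $m\times m$ matrix $N$, put $\Phi(N)=m(\det N)^{1/m}$. Both $\Phi$ and $\lambda_{\min}$ are superadditive, and $\lambda_{\min}\le\Phi\le\operatorname{tr}$.

Multiply the largest eigenvalue by $1/2$ and the others by $2^{1/(m-1)}$. The AM–GM inequality then gives
$$\|N\|\le2\big(\operatorname{tr}N-\Phi(N)\big)+\frac2{m-1}\operatorname{tr}N.\tag{8}$$

**Lemma 4.** Fix $F$, $D$ and a seed $b$. Sum over the descendants $a$ of $b$ for which $F$ comes from the first $D$ ancestors of $a$ and $a$ is regular for $F$. Then
$$\sum_a\Phi(\Sigma(B_a))\le C(\log D)\,\Phi(\Sigma(B_b)).$$

*Proof.* For such an $a$, the matrix $\Sigma(Q_a)$ is invertible. Choose $M$, depending only on the tile $Q=Q_a$, with $\det M=1$ and $M\Sigma(Q)M^\top$ a multiple of the identity. For $P\subset Q$ set
$$\beta_Q(P)=\operatorname{tr}(M\Sigma(P)M^\top)-\Phi(\Sigma(P))\ge0.$$
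By (6) and (8), $Y\le2\sum_P\omega_P\beta_Q(P)+8Z/(m-1)$. Lemma 3 and the choice of $m$ give
$$\Phi(\Sigma(B_a))\le4\delta^{-2}Z\le C\sum_{\text{pieces }P\text{ of }a}\omega_P\beta_Q(P).$$

For $k>k_b$, let $\Phi_k$ be the sum of $\Phi(\Sigma(P))$ over the tiles $P\subset B_b$ of level $k$. This sequence is nonincreasing and at most $\Phi(\Sigma(B_b))$. Summing over all tiles $P\subset Q$ of one level gives
$$\sum_P\beta_Q(P)=\Phi(\Sigma(Q))-\sum_P\Phi(\Sigma(P)).$$
Distinct seeds of the same level have disjoint pieces. By (6), the required sum is at most
$$C\sum_{j\ge j_0}2^{j_0-j}\sum_{k>k_b}(\Phi_k-\Phi_{k+j})\le C\sum_{j\ge j_0}j\,2^{j_0-j}\,\Phi(\Sigma(B_b))\le Cj_0\,\Phi(\Sigma(B_b)).\qquad∎$$

**Lemma 5.** Fix ages $2\le D'\le i_1<\dots<i_m\le D$. For each seed $a$ with at least $i_m$ ancestors, let $N_a$ be the Gram matrix of $\phi'_{a(i_1)},\dots,\phi'_{a(i_m)}$ in $L^2(B_a)$. Then
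$$\sum_a\lambda_{\min}(N_a)\le C\,2^{-cD'/\log D}\,\tau'.$$

*Proof.* For each seed $b$ define the measure $\nu_b=\phi_b'^2dx+r_b|L\phi_b|$. Its mass is at most $Ct_b$.

Group the seeds $a$ according to $b=a(i_1)$. Within a group the ancestors $b_l=a(i_l)$ are fixed, and so is $F=(\phi_{b_l})_l$. Let $q_0=\lceil D'/2\rceil$. A descendant of $b$ of generation $q\in[q_0,i_1]$ is *clean* if every seed on its line in generations $q_0,\dots,q$ is regular for $F$.

Let $x_q$ be the sum of $\Phi(\Sigma(B_e))$ over clean $e$ of generation $q$. The sequence is nonincreasing, and Lemma 4 gives $\sum_{q'>q}x_{q'}\le C(\log D)x_q$. It therefore halves every $O(\log D)$ generations. Hence
$$x_{i_1}\le C2^{-cD'/\log D}\operatorname{tr}\Sigma(B_b)\le C2^{-cD'/\log D}\sum_l\nu_{b_l}(B_b).$$

Every other $a$ in the group has $B_a\subset B_e$ for an irregular $e$ of generation at least $q_0$. For such $e$ we have $\lambda_{\min}(\Sigma(B_e))\le Cr_e\sigma(\Omega_e)$. The sets $\Omega_e\subset B_b$ are disjoint within each level, and $k_e\ge k_b+q_0$. By superadditivity, these $a$ contribute at most
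$$C\kappa^{-q_0}r_b\,\sigma(B_b)\le C\kappa^{-q_0}\sum_l\nu_{b_l}(B_b).$$

Finally, sum over $b$. Descendants of a given seed in a fixed generation have disjoint sets $B_b$. Thus $\sum_b\nu_{b_l}(B_b)\le C\tau'$ for each $l$. ∎

**Lemma 6.** There are subspaces $H_a\subset L^2(B_a)$ of dimension at most $d_*=C\log^*n$ such that
$$\sum_a\sum_ii^2\operatorname{dist}(\phi'_{a(i)},H_a)^2\le C\tau'.$$

*Proof.* Let $D_0$ be a large constant and $D_{l+1}=\lfloor2^{D_l^{1/3}}\rfloor$. Then $D_{l+2}\ge2^{D_l}$. All ages are $O(\log n)$, so only $O(\log^*n)$ windows $[D_l,D_{l+1})$ occur.

Put every $\phi'_{a(i)}$ with $i<D_0$ into $H_a$. For each window, add the span of its vectors if that span has dimension below $m$. Otherwise add $m-1$ of its vectors with maximal volume.

Let $v$ be any other vector of that window. Let $N$ be the Gram matrix of $v$ and the chosen vectors. If $N$ is singular, then $v\in H_a$. Otherwise, by maximality, $v$ is the closest of these $m$ vectors to the span of the others. The diagonal entries of $N^{-1}$ are the inverse squares of these distances. It follows that $\operatorname{dist}(v,H_a)^2\le m\lambda_{\min}(N)$.

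A window contains at most $D_{l+1}^m$ tuples of ages. By Lemma 5, the total is at most
$$C\tau'\sum_lD_{l+1}^{m+2}\,2^{-cD_l^{2/3}}\le C\tau'.\qquad∎$$

### A.5 The random function

**Independent signs.** Let $v_a=|A_a|^{-1/2}1_{A_a}$. Scan the seeds in order of decreasing time, starting from the span of the constant vector. *Select* $a$ if the projection of $v_a$ on the current span has norm at most a small constant $\varepsilon$. In that case let $h_a$ be the normalized residual, and add it to the span. The $h_a$ are orthonormal and orthogonal to constants. By (4), $\langle\phi_a,h_a\rangle\ge ct_a$.

By Lemma 1(b) and (c), a vertex lies in at most $C$ of the sets $A_a$ with a given time $t$. Hence $\sum_{t_a=t}v_av_a^\top\preceq CI$. After time $t$ is processed, each such $v_a$ has projection of norm greater than $\varepsilon$ on the span. So
$$\#\{a:t_a=t\}\le C\big(1+\#\{a\text{ selected}:t_a\ge t\}\big).$$
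Multiply by $t$ and sum. Lemma 2 gives $\tau'\le C\big(t_0+\sum_{\rm selected}t_a\big)$.

Suppose first that $t_0\ge c\tau'$. Let $u$ be a unit eigenvector for $\lambda_2$. Then $f=\operatorname{sign}\langle g,u\rangle\,u$ and $s_{ij}=|u_i-u_j|$ prove the theorem. We may therefore assume $\sum_{\rm selected}t_a\ge c\tau'$.

**Stopping.** On $B_a$ write $\phi'_{a(i)}=p_{a,i}+q_{a,i}$, where $p_{a,i}$ is the projection onto $H_a$. As $x$ varies, the vectors $(p_{a,i}(x))_i$ lie in a fixed space of dimension at most $d_*$. Let $\Pi_a$ be the orthogonal projection onto that space.

Define coefficients from the roots of the forest downward. Set $\xi_a=\operatorname{sign}\langle g,h_a\rangle$ if $a$ is selected and
$$\big|\Pi_a(\xi_{a(i)})_i\big|^2\le2d_*.\tag{9}$$
Otherwise set $\xi_a=0$. Let $f=\sum_a\xi_a\phi_a$.

Along a line of ancestors the coefficients are martingale differences bounded by $1$. The left side of (9) thus has mean at most $d_*$, so (9) holds with probability at least $1/2$. It depends only on the signs of the ancestors. Consequently,
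$$\mathbb E\sum_i(g_i-\bar g)f_i\ge\frac12\sqrt{\frac2\pi}\sum_{\rm selected}\langle\phi_a,h_a\rangle\ge c\tau'.$$

For almost every $x\in\mathcal G$, let $a$ be the deepest seed with $x\in B_a$ and $\xi_a\ne0$. If there is none, then $f'(x)=0$. Otherwise (9) gives
$$|f'(x)|\le|\phi_a'(x)|+\sqrt{2d_*}\Big(\sum_ip_{a,i}(x)^2\Big)^{1/2}+\sum_i|q_{a,i}(x)|\le s(x),$$
where $s$ is the deterministic function defined by
$$s^2=Cd_*\Big(\sum_b\phi_b'^2+\sum_b1_{B_b}\sum_ii^2q_{b,i}^2\Big).$$
Let $s_{ij}$ be the integral of $s$ along the edge $ij$. By Cauchy–Schwarz, (4) and Lemma 6,
$$\sum_{i<j}w_{ij}s_{ij}^2\le\int s^2\le Cd_*\tau'.$$
Since $\tau\le C\tau'$, Theorem 5 follows. ∎

## B. Proof of Theorem 3

For $\xi\in\mathbb R^n$ put $\|\xi\|_S=\sup_f\sum_i\xi_i(f(z_i)-\mu_Sf)$, with the supremum over 1-Lipschitz $f$. For every network, Cauchy–Schwarz gives $\|\xi\|_S\le\sqrt n\,\rho_w(\xi^\top L_w^+\xi)^{1/2}$. Hence
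$$\mathbb E\,\xi\xi^\top\preceq vI\quad\Longrightarrow\quad\mathbb E\|\xi\|_S\le\sqrt v\,n\,\mathcal K(S).\tag{10}$$
This proves $\mathfrak R\le\mathcal K$ and its Gaussian version.

For the converse we may assume that all distances $\rho_{ij}=\rho(z_i,z_j)$ are positive. The general case follows by adding a constant to them and letting it tend to zero.

Put $\Gamma=\mathbb E\|g\|_S$. By linear programming duality there is a flow $J=J(g)$ such that
$$\sum_i(g_i-\bar g)f_i=\sum_{i<j}J_{ij}(f_i-f_j)\quad\text{for all }f,\qquad\sum_{i<j}|J_{ij}|\rho_{ij}=\|g\|_S.$$
For measurability, take the one of least Euclidean norm. Define $w_{ij}=\mathbb E|J_{ij}|/\rho_{ij}$. Almost surely some flow crosses every cut, so $w$ is a network. It satisfies $\sum w_{ij}\rho_{ij}^2=\Gamma$.

For the function supplied by Theorem 5,
$$\mathbb E\sum_i(g_i-\bar g)f_i\le\sum_{i<j}w_{ij}\rho_{ij}s_{ij}\le\Big(\Gamma\sum_{i<j}w_{ij}s_{ij}^2\Big)^{1/2}.$$
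Thus $K_w\le C(\log^*n)\Gamma$, and
$$n\,\mathcal K(S)\le\sqrt{\Gamma K_w}\le C\sqrt{\log^*n}\;\Gamma.\tag{11}$$

To pass to signs, split each $g_i$ according to whether $|g_i|\le M$. The contraction principle and (10) give
$$\Gamma\le Mn\,\mathfrak R(S)+Ce^{-M^2/8}n\,\mathcal K(S).$$
Take $M=C\sqrt{\ln(2\log^*n)}$ and absorb the last term into the left side of (11). The resulting factor is $C\sqrt{\log^*n\cdot\ln(2\log^*n)}\le C\log^*n$. ∎

## C. Proofs of Theorems 1 and 2

Let $R_0=\mathbb E\sup_f\frac1n\sum_i\sigma_i(f(z_i)-\mu f)$. Symmetrization gives $R_0/2\le\mathbb E\Delta\le2R_0$ (van der Vaart and Wellner, 1996, Lemma 2.3.6). Changing the centering gives $|R_0-\mathbb E\mathfrak R|\le n^{-1/2}\,\mathbb E\Delta$. Therefore
$$\mathbb E\mathfrak R\le3\,\mathbb E\Delta,\qquad\text{and}\qquad\mathbb E\Delta\le4\,\mathbb E\mathfrak R\quad\text{if }n\ge16.\tag{12}$$

*Proof of Theorem 1.* Changing one sample changes each of $\Delta$ and $\mathfrak R$ by at most $B/n$. For $\mathfrak R$ this uses $\mathbb E|\sigma_i-\bar\sigma|\le1$. By (12) and McDiarmid's inequality, with probability at least $1-\delta$,
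$$\Delta\le4\mathfrak R+5B\sqrt{\frac{\ln(2/\delta)}{2n}},\qquad\mathfrak R\le3\Delta+4B\sqrt{\frac{\ln(2/\delta)}{2n}}.$$
Apply Proposition 1 and Theorem 3. ∎

*Proof of Theorem 2.* Taking $S'=S$, Theorem 3 and (12) give
$$\mathcal K_n(\mu)\le\mathbb E[\Delta(S)+\mathcal K(S)]\le C(\log^*n)\,\mathbb E\Delta.$$
Conversely, fix $S'$. Independently for each $i$, couple $z_i$ optimally with a uniformly chosen entry of $S'$. Let $N_j$ count how often entry $j$ is chosen. The multinomial vector $(N_j)_j$ has mean $(1,\dots,1)$ and covariance at most $I$. The triangle inequality and (10) give $\mathbb E\Delta\le2W_1(\mu,\mu_{S'})+\mathcal K(S')$. ∎

## D. Proof of Theorem 4

We first analyze a game in which a Lipschitz function is extended one coordinate at a time. We then convert the game into a distribution.

### D.1 An extension game

A *game* is a finite rooted tree with positive transition probabilities and all leaves at depth $T$. A node $v$ at depth $k\ge1$ carries a point $y_v\in\mathbb R^{k-1}$ and a radius $r_v>0$. Put $x_v=y_v+r_ve_k$, where $\mathbb R^k=\operatorname{span}(e_1,\dots,e_k)$.

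A *play* consists of a filtration $(\mathcal F_k)$, a random path $(v_k)$, variables $g_k$, and a random 1-Lipschitz function $f$ on $\mathbb R^T$. We require:

- $v_k$, $g_k$ and $f|_{\mathbb R^k}$ are $\mathcal F_k$-measurable.
- Given $\mathcal F_{k-1}$, the node $v_k$ follows the transition probabilities, and $g_k$ is an independent standard Gaussian.

Write $x_k,y_k,r_k$ for the data at $v_k$, and let $\xi_k=(f(x_k)-f(y_k))/r_k\in[-1,1]$. The *value* of the game is the supremum of $\mathbb E\,T^{-1}\sum_kg_k\xi_k$ over all plays.

**Lemma 7.** There are games of arbitrarily small value.

*Proof.* Take a game of value $\theta\in(0,1]$, rescaled so that $|y_v|+r_v\le1/2$ at all nodes. We build a game of smaller value. It has one initial move followed by $N$ rounds, where $N$ is large.

The initial move introduces $e_1$. We start with the segment $[p,q]=[0,e_1]$ and the weight $\pi=1$. Each round runs the given game in $T$ new coordinates, through the map
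$$\iota(z)=\frac{p+q}2+\frac{|q-p|}{\sqrt N}\,z.$$
After the round, choose $k\in[T]$ uniformly and $z\in\{x_k,y_k\}$ by a fair coin. Consider the path
$$p\ \to\ \iota(y_k)-r_k^2(q-p)\ \to\ \iota(z)\ \to\ q.$$
Choose one of its three segments, with respective probabilities $\frac12-r_k^2$, $\ r_k^2$ and $\frac12$. It becomes the new $[p,q]$, and $\pi$ is multiplied by its probability. These choices are revealed as part of the next move. After the last round we make them only for the analysis.

Fix a play. After $i$ rounds put
$$s_i=\frac{f(q)-f(p)}\pi,\qquad b_i=\frac{|q-p|}\pi.$$
Then $|s_i|\le b_i$. The values of $f$ on the path are fixed before the segment is chosen, so $(s_i)$ is a martingale.

By Pythagoras, $b_{i+1}^2=b_i^2(1+\zeta_i/N)$ with $\zeta_i\ge0$. Here $\zeta_i\le4$ on the outer segments and $\zeta_i\le r_k^{-2}$ on the middle one. So $\zeta_i$ is bounded independently of $N$ and has conditional mean at most $5$. By Azuma's inequality, $b_N\le e^3$ with probability $1-o(1)$ as $N\to\infty$.

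Let $u_i$ be the expectation of $T^{-1}\sum_k\xi_k^2$ in round $i+1$, conditional on the past up to the choice of its segment. The conditional payoff of this round is at most $\min\{\theta,\sqrt{u_i}\}$. With $\bar u=N^{-1}\sum_iu_i$, concavity bounds the total payoff by
$$\mathbb E\min\{\theta,\sqrt{\bar u}\}+1/N.\tag{13}$$

For a given $k$, the two possible middle segments give values of $s_{i+1}$ that differ by $b_i|\xi_k|/(r_k\sqrt N)$. Since $b_i\ge1$, with probability at least $r_k^2/2$ we have
$$|s_{i+1}-s_i|\ge\frac{|\xi_k|}{2r_k\sqrt N}.$$
Put $\lambda=2400/\theta^2$ and use $e^x\ge1+x+\min\{x^2,1\}/3$. For large $N$,
$$\mathbb E\big[e^{\lambda(s_{i+1}-s_i)}\,\big|\,\text{past}\big]\ge1+\frac{\lambda^2u_i}{24N}\ge\exp\Big(\frac{\lambda^2u_i}{25N}\Big).$$
Thus $\exp\big(\lambda(s_i-s_0)-\frac{\lambda^2}{25N}\sum_{j<i}u_j\big)$ is a submartingale. Stop it when $b_i$ first exceeds $e^3$. For large $N$ we have $|s_i-s_0|\le22$ up to that time. It follows that
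$$\mathbb E\,e^{-\lambda^2\bar u/25}\ge e^{-22\lambda}-o(1).$$
When $\bar u>\theta^2/4$, the integrand is at most $e^{-24\lambda}$. Hence $\mathbb P(\bar u\le\theta^2/4)\ge e^{-23\lambda}$ for large $N$, uniformly over plays.

By (13), the new game has value at most $\theta-\frac\theta4e^{-23\lambda}$ for large $N$. This decrease is positive and continuous in $\theta>0$. The infimum of the values of all games is therefore zero. ∎

### D.2 From a game to a distribution

Fix a game of value $\theta$. Enlarge its tree by recursively replacing every child with $M$ equally likely copies. Let $P_\alpha$ be the probability of reaching a non-root node $\alpha$ of the enlarged tree.

Give each such node its own orthonormal vector $e_\alpha$. Along a branch, identify $e_k$ with the vector of the node at depth $k$. This places all the points $x_\alpha$ in one Euclidean space. Define masses by
$$\sqrt{m_\alpha}=\frac{P_\alpha}{Tr_\alpha}.$$
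As $M\to\infty$, the points stay bounded and $\sum_\alpha m_\alpha=O(1/M)$.

**The spectral quantity.** The matrix with rows $\sqrt{m_\alpha}\,x_\alpha$ has trace $\sum_\alpha P_\alpha/T=1$. Its singular values therefore sum to at least $1$. Centering the points at their weighted mean changes this sum by $o(1)$.

**The transport cost.** For independent standard Gaussians $g_\alpha$, let
$$\Gamma_M=\mathbb E\max_f\sum_\alpha\sqrt{m_\alpha}\,g_\alpha f(x_\alpha),$$
where $f$ is 1-Lipschitz on the whole space and $f(0)=0$. We claim that $\limsup_M\Gamma_M\le\theta$.

Take a measurable maximizer and an independent random branch. Restrict $f$ to the coordinates of that branch. Then
$$\Gamma_M=\mathbb E\,\frac1T\sum_kg_k\frac{f(x_k)}{r_k}.$$
By Arzelà–Ascoli, the joint laws of this restriction, the path in the original tree and $(g_k)$ are tight.

Condition on all the Gaussians and on the branch up to depth $k-1$. This determines $f|_{\mathbb R^{k-1}}$. The pair $(v_k,g_k)$ then has the weighted empirical law of the children of the current node. By the law of large numbers, that law converges in probability to the product of the transition law and the Gaussian law.

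Every subsequential limit is therefore a play, with its natural filtration. In a play, $\mathbb E[g_kf(y_k)/r_k]=0$. Uniform integrability now proves the claim. Centering $f$ at its weighted mean changes $\Gamma_M$ by $o(1)$.

**Conclusion.** Let $\mu$ be the normalized measure $m$, on the space $\mathcal Z=\{x_\alpha\}$. Both quantities above scale as the square root of the total mass. By Lemma 7, we can choose the game and then $M$ so that
$$\operatorname{tr}(\operatorname{Cov}\mu)^{1/2}>2A\,\Gamma(\mu),\qquad\text{where}\quad\Gamma(\mu)=\mathbb E\max_f\sum_\alpha\sqrt{\mu_\alpha}\,g_\alpha\big(f(x_\alpha)-\mu f\big).$$

The multinomial central limit theorem gives $\sqrt n\,\mathbb E\Delta(S)\to\Gamma(\mu)$. By (1), every $S'\in\mathcal Z^n$ satisfies
$$\sqrt n\,\mathcal K(S')\ge\operatorname{tr}(\operatorname{Cov}\mu_{S'})^{1/2}.$$
We have $\mu_{S'}\to\mu$ almost surely for the random sample. The same convergence holds for near-minimizers in the definition of $\mathcal K_n(\mu)$, because $\mathcal K_n(\mu)\to0$ by Theorem 2. Hence both $\sqrt n\,\mathbb E\mathcal K(S)$ and $\sqrt n\,\mathcal K_n(\mu)$ have lower limit at least $\operatorname{tr}(\operatorname{Cov}\mu)^{1/2}$. Together with (12), this proves Theorem 4. ∎
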